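# Bandwidth thresholds for the local linear goodness-of-fit test on the sphere when the design density has a zero

Claude

*Autonomous unpublished manuscript*

**Abstract.** The goodness-of-fit test of García-Portugués et al. (2016) for regression on the $q$-sphere assumes a design density bounded away from zero. This paper determines what happens when the density has a single zero of order $a$. The setting has a von Mises kernel, homoscedastic Gaussian errors, a null model linear in its parameters, and bandwidth $n^{-\beta}$ with $0<\beta<1/q$. The local constant test keeps its Gaussian limit, bootstrap validity and local power. The local linear test keeps them if $1/\beta>q+a\max(3/4,1-2/q)$, and this threshold is sharp. Beyond it, apart from one critical exponent, there are two regimes. In the first, the statistic has a Lévy limit and a polynomially slower detection rate. In the second, caused by curvature and present exactly when $q\ge3$, the logarithm of the statistic grows like a power of $n$ and has a Fréchet limit. There, at small levels, the power against every fixed continuous alternative tends to zero. A change of weight restores the Gaussian limit for all $\beta$.

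## 1 Introduction

Directional predictors are seldom spread evenly over the sphere, and some directions may hardly be observed at all. A smoothing-based check of a regression model integrates over those directions too, so it matters how much influence they can have.

García-Portugués et al. (2016) introduced a projected local estimator on the sphere. With it they extended the tests of Härdle and Mammen (1993) and Alcalá et al. (1999) to directional predictors. Their statistic is weighted by a density estimate in order to damp sparse regions. Their theory, like that of Cheng and Wu (2013) for manifolds, requires a design density bounded below, and it gives the same limit for local constant and local linear fits. In their simulations, however, the local linear test loses ground as the dimension grows. They suggest spikes of the fit at the edge of the design as the cause.

The instability of local linear fits is well known in the Euclidean case. Seifert and Gasser (1996) showed that the variance can be infinite. Kernels of unbounded support were studied as a remedy by Hall and Marron (1997) and Cheng et al. (1997). Pointwise estimation near a zero of a univariate design density was treated by Hall et al. (1997) and Gaïffas (2005). For testing, Kankanala and Zinde-Walsh (2022) obtained normal limits under very general designs, using a $U$-statistic that involves no local matrix inversion. None of these works gives limit laws for an integrated local linear statistic under a vanishing density, and the effect of curvature described below appears to be new.

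This paper shows how far the positivity assumption can be relaxed for a density with one zero. The estimator is written as an average of interpolants (Section 2). For Gaussian errors, the von Mises kernel and power bandwidths, the limit law and the behavior of the bootstrap test are then obtained at every noncritical bandwidth exponent, and a reweighted statistic is shown to avoid the failures (Section 3). The results are specialized to the cardioid design (Section 4). Appendix A proves the main results and Appendix B contains the technical lemmas.

## 2 Linear-directional regression with a vanishing design density

Let $\Omega_q$ be the unit sphere of $\mathbb R^{q+1}$, with $q\ge1$ fixed and surface area $\omega_q$. Integrals over $\Omega_q$ are taken with respect to surface measure. Fix $\mu\in\Omega_q$ and $a>0$, and put $d(x)=\|x-\mu\|$. The observations $(X_i,Y_i)$, $i=1,\dots,n$, are independent and satisfy the following conditions.

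- **A1.** The density of $X_i$ is $f=d^a\psi$, with $\psi$ continuous and positive.
- **A2.** $Y_i=m(X_i)+\varepsilon_i$, with $\varepsilon_i\sim\mathcal N(0,1)$ independent of $X_i$ and $m=\theta_0^T\phi+c_ng$. The components of $\phi$ are finitely many linearly independent continuous functions. The function $g\not\equiv0$ is continuous, $\int g\phi f=0$, and $c_n\ge0$ is bounded.
- **A3.** The kernel is von Mises and $h=n^{-\beta}$, with $0<\beta<1/q$.

Assumption A1 includes polynomial densities, since $d(x)^2=2(1-x^T\mu)$. Assumption A2 covers the null hypothesis ($c_n=0$), local alternatives and all fixed continuous alternatives. The range in A3 is the one in which $h\to0$ and $nh^q\to\infty$.

Write $K_i(x)=\exp(-\|x-X_i\|^2/2h^2)$ and $S=\sum_iK_i$. Let $c_h=1/\int K_i\sim(2\pi h^2)^{-q/2}$, so that the density estimator is $\hat f_h=c_hS/n$. Let the columns of $\mathbf B_x$ be an orthonormal basis of $x^\perp$. Set $v_i=1$ for the local constant fit ($p=0$) and $v_i=(1,X_i^T\mathbf B_x)^T$ for the local linear fit ($p=1$). The projected local estimator is
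$$\hat m_{h,p}(x)=\sum_iW_i(x)Y_i,\qquad W_i=K_i\,\mathbf e_1^T\Sigma^{-1}v_i,\qquad\Sigma=\sum_iK_iv_iv_i^T .$$

A *simplex* is a set $I$ of $q+1$ indices, identified with the corresponding design points. Let $D_I=\det(X_i)_{i\in I}$. For $i\in I$, let $\alpha_{I,i}(x)$ be this determinant with $X_i$ replaced by $x$, and put $\alpha_{I,i}=0$ for $i\notin I$. Define $\Delta_I=\sum_i\alpha_{I,i}$ and $K_I=\prod_{i\in I}K_i$. For $p=1$, Jacobi's (1841) representation of least squares reads
$$W=\sum_I\pi_I\lambda_I,\qquad\lambda_I=\frac{\alpha_I}{\Delta_I},\qquad\pi_I=\frac{K_I\Delta_I^2}{\det\Sigma},\qquad\det\Sigma=\sum_IK_I\Delta_I^2,\tag{1}$$
with $\pi_I\lambda_I=0$ where $\Delta_I=0$. Moreover (Lemma 1),
$$\Delta_I(x)=D_I+\tfrac12\sum_{i\in I}\alpha_{I,i}(x)\|x-X_i\|^2.\tag{2}$$

**Remark 1.** The sum in (2) is due to curvature. It allows $\Delta_I$ to vanish close to a nearly flat simplex, creating a pole of $\lambda_I$. Such simplices are the slivers that obstruct manifold reconstruction (Cheng et al., 2005). In $\mathbb R^q$ the determinants in (1) do not depend on $x$. For a bounded density on a compact set they all exceed $n^{-q-2}$ in absolute value with probability tending to one, so the weights are at most polynomial in $n$ on that set.

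## 3 Three regimes for the goodness-of-fit test

Let $\hat\theta$ be the least squares estimator and $\hat\varepsilon$ the vector of residuals. The statistic of García-Portugués et al. (2016), with unit weight function, and a reweighted version of it are
$$T_n=\int(W^T\hat\varepsilon)^2\,\frac{c_hS}{n},\qquad\tilde T_n=\int(W^T\hat\varepsilon)^2\,\frac{c_h\tilde S}{n},\qquad\tilde S=\frac1{\mathbf e_1^T\Sigma^{-1}\mathbf e_1}.$$
They coincide for $p=0$. The second integrates the local sum of squares explained by the intercept, in the spirit of the local analysis of variance of Huang and Chen (2008).

Define
$$\beta_1=\frac1{q+3a/4},\qquad\beta_2=\frac1{q+a(1-2/q)_+},\qquad\gamma=q-2+\frac{q^2}a,$$
$$M_n=\big\{n(h\sqrt{\log n})^{q+a}\big\}^{-q/a}(\log n)^{-1/2}.$$
Three regimes are distinguished.

- **(G)** The statistic is $\tilde T_n$, or $T_n$ with $p=0$, or $T_n$ with $p=1$ and $\beta<\min(\beta_1,\beta_2)$.
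- **(L)** The statistic is $T_n$ with $p=1$ and $\beta_1<\beta<\beta_2$. This range is nonempty exactly when $q\le7$.
- **(F)** The statistic is $T_n$ with $p=1$ and $\beta_2<\beta<1/q$. This range is nonempty exactly when $q\ge3$.

The exponents separating the regimes are not treated. In (G), $T_n$ denotes whichever statistic is used, and $b_n$ denotes the same integral with $(W^T\hat\varepsilon)^2$ replaced by $\|W\|^2$. The centering is thus a function of the design, rather than its deterministic leading term.

**Theorem 1 (Limit distributions).** *Assume A1–A3.*

*i. In (G), if $nh^{q/2}c_n^2\to c_0\in[0,\infty)$, then, with $\nu^2=\omega_q(8\pi)^{-q/2}$,*
$$nh^{q/2}(T_n-b_n)\xrightarrow{d}\mathcal N\Big(c_0\int g^2f,\;2\nu^2\Big).$$

*ii. In (L), there are $C_1\in(0,\infty)$ and functions of the design $b_n'=O_{\mathbb P}(1/(nh^q))$ such that, if $c_n=o(M_n/\sqrt n)$ and $c_ng(\mu)\to0$,*
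$$nM_n^{-2}(T_n-b_n')\xrightarrow{d}C_1/Z^2,\qquad Z\sim\mathcal N(0,1).$$

*iii. In (F), there is $C_2\in(0,\infty)$ such that, for every $s>0$,*
$$\mathbb P\big\{\log T_n\le s\,n^{2(\beta-\beta_2)}\big\}\to\exp(-C_2s^{-\gamma/2}).$$
*Moreover, for a constant $C$, $\int(\hat m_{h,1}-m)^2f\ge n^{-C}T_n$ with probability tending to one.*

In (F), both the statistic and the $L^2(f)$ error of the estimator exceed every power of $n$, in probability. By Remark 1, this has no Euclidean counterpart.

### 3.1 Bootstrap calibration and power

Let $T_n^*$ be the statistic computed, after refitting, from $Y_i^*=\hat\theta^T\phi(X_i)+\hat\varepsilon_iV_i$. The $V_i$ are the independent golden section multipliers of the original procedure. They equal $(1+\sqrt5)/2$ with probability $\pi_0=(5-\sqrt5)/10$ and $(1-\sqrt5)/2$ otherwise.

The $p$-value is $P_n=\mathbb P^*\{T_n^*\ge T_n\}$, where $\mathbb P^*$ is conditional on the sample. Let $P_n^0$ be the $p$-value obtained from the same $(X_i,\varepsilon_i)$ with $c_n=0$. The test is called *blind* to the deviation if $P_n-P_n^0\to0$ in probability.

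**Theorem 2 (Bootstrap test).** *Assume A1–A3.*

*i. In (G), if $nh^{q/2}c_n^2\to c_0\in[0,\infty)$, the conditional law of $nh^{q/2}(T_n^*-b_n)$ converges in probability to $\mathcal N(0,2\nu^2)$. Hence, for $0<\alpha<1$,*
$$\mathbb P\{P_n\le\alpha\}\to\Phi\Big(\Phi^{-1}(\alpha)+\frac{c_0}{\sqrt2\,\nu}\int g^2f\Big).$$

*ii. In (L), the test is blind if $c_n=o(M_n/\sqrt n)$ and $c_ng(\mu)\to0$. If $c_n\sqrt n/M_n\to\infty$, then $P_n\to0$ in probability.*

*iii. In (F), the test is blind whenever $c_ng(\mu)\to0$. For every $g$ and $c_n$ allowed by A2,*
$$P_n\ge\pi_0^{q+1}-o_{\mathbb P}(1).$$

In (L), the detection rate $M_n/\sqrt n$ exceeds $(nh^{q/2})^{-1/2}$ by a power of $n$. In (F), the test ignores even fixed deviations that vanish at $\mu$. At levels below $\pi_0^{q+1}$, its power against every fixed continuous alternative tends to zero. The threshold $\min(\beta_1,\beta_2)$ therefore cannot be increased. It tends to zero as $a\to\infty$, so no power bandwidth preserves the usual local power over all polynomial design densities.

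## 4 Application to the cardioid design

For $f(x)=(1-x^T\mu)/\omega_q$ the order is $a=2$, and the regimes of the local linear test are as follows.

| $q$ | Gaussian | Lévy | Fréchet |
|---|---|---|---|
| 1 | $\beta<2/5$ | $2/5<\beta<1$ | none |
| 2 | $\beta<2/7$ | $2/7<\beta<1/2$ | none |
| 3 | $\beta<2/9$ | $2/9<\beta<3/11$ | $3/11<\beta<1/3$ |
| 8 | $\beta<2/19$ | none | $2/19<\beta<1/8$ |

Take $h=n^{-2/(4+q)}$, the classical choice for testing against Lipschitz deviations. On $\Omega_2$ the local constant test detects deviations at the rate $n^{-1/3}$, whereas the local linear test needs $n^{-1/6}(\log n)^{-5/2}$. On $\Omega_3$ this bandwidth lies in (F). In both cases $\tilde T_n$ has the same limiting local power as the local constant test. These are asymptotic statements, and no claim is made about the sample sizes at which they become visible.

## A Proofs of the main results

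The constants $C,c>0$ may change between occurrences. The abbreviation whp means with probability tending to one. The relation $u\lesssim v$ means $u\le v\log^Cn$, and $n^{O(1)}$ is a factor between $n^{-C}$ and $n^C$. Stochastic orders refer to the joint law of the sample and the multipliers. The set $B(x,r)$ is the open chordal ball in $\Omega_q$.

For $E\subset\Omega_q$, put $A_E=c_h\int_ESWW^T$, and define $\tilde A_E$ likewise with $\tilde S$. Then $nT_n=\hat\varepsilon^TA_{\Omega_q}\hat\varepsilon$. By A2, both $\hat\theta-\theta_0$ and $\hat\theta^*-\hat\theta$ are $O_{\mathbb P}(n^{-1/2})$. Hence, uniformly in $i$,
$$\hat\varepsilon_i=\varepsilon_i+c_ng(X_i)+O_{\mathbb P}(n^{-1/2}),\qquad\hat\varepsilon_i^*=\hat\varepsilon_iV_i+O_{\mathbb P}(n^{-1/2}).\tag{3}$$
In particular, all residuals are $\lesssim1$ in absolute value whp.

*Scales.* Let $\ell=h\sqrt{\log n}$ if $\beta<\beta_2$, and $\ell=n^{-\beta_2}$ if $\beta>\beta_2$. Put
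$$R=(n\ell^q)^{-1/a},\qquad N=(R/\ell)^q.$$
Design points at distance $R$ from $\mu$ have spacing of order $\ell$. In all cases $R\le n^{-c}$ and $N\le n^{1-c}$. If $\beta>\beta_2$, then $N\ell^2=1$. If $\beta<\beta_2$, then
$$N\ell^2\le n^{-c},\qquad M_n=Nh/\ell,\qquad N=n^{\zeta+o(1)},\quad\zeta=q\{\beta(q+a)-1\}/a,$$
and $2\zeta-\beta q/2$ has the sign of $\beta-\beta_1$.

*Cells.* Let $\kappa(x,r)=nr^q(d(x)+r)^a$, and define the spacing $s(x)$ by $\kappa(x,s(x))=1$. As $d$ increases, $s$ decreases and $d+s$ increases. Thus $s$ is 1-Lipschitz, and $s\le n^{-1/(q+a)}$. The *core* is $\mathcal C=\{s>\ell/\log^3n\}$.

Choose a maximal family of disjoint balls $B(x_k,s(x_k)/10)$ with $x_k\in\mathcal C$. Partition $\mathcal C$ into cells $\mathcal C_k$ by assigning $x$ to a ball that meets $B(x,s(x)/10)$. Put
$$\varrho_k=2s(x_k)\log^4n,\qquad U_k=B(x_k,\varrho_k).$$
On $\mathcal C_k$ one has $s(x)/s(x_k)\in[9/11,11/9]$, so $B(x,s(x)\log^4n)\subset U_k$. A simplex $I\subset U_k$ is called *local* on $\mathcal C_k$, and its flatness is $\delta_{kI}=|D_I|/\varrho_k^q$. It is *critical* if $\delta_{kI}\le2C_0\varrho_k^2$, with $C_0$ from Lemma 1. By that lemma, a noncritical local simplex satisfies
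$$\tfrac12|D_I|\le|\Delta_I|\le\tfrac32|D_I|,\qquad\|\lambda_I\|_1\le C/\delta_{kI}\qquad\text{on }\mathcal C_k.\tag{4}$$

*Gaps.* Let
$$G_I(x)=\min_{l\notin I}\|x-X_l\|^2-\max_{i\in I}\|x-X_i\|^2.$$
Obtain $I'=I'(x)$ from $I$ by exchanging its farthest vertex for the nearest point outside it. Then
$$K_{I'}=K_Ie^{-G_I/2h^2}.\tag{5}$$
If $G_I>0$, this is the largest $K_J$ with $J\ne I$. If $I$ is local, so is $I'$, by Lemma 2. Say that $I$ is *isolated at $x$ at level $j\in\mathbb Z$* if $G_I(x)>0$ and $2^j\ell\le\min_{l\notin I}\|x-X_l\|<2^{j+1}\ell$.

Where needed, the proofs take place on the events of Lemmas 2 and 4.

### Proof of part i of Theorems 1 and 2

For $\tilde T_n$, and hence for $p=0$, the claims follow directly from Lemma 6. Let $p=1$ and $\beta<\min(\beta_1,\beta_2)$. There are no critical simplices, so (1), (4) and Lemma 4 give
$$c_h\int_{\mathcal C}S\|W\|_1^2\lesssim1+\sum_{k,I}\delta_{kI}^{-2}\lesssim1+N^2\le n^{-c}h^{-q/2}.$$
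The core therefore contributes $o_{\mathbb P}(h^{-q/2})$ to each of $nT_n$, $nT_n^*$ and $nb_n$. Lemma 6 applies to its complement. ∎

### Proof of part ii of Theorems 1 and 2

Put $b_n'=n^{-1}\operatorname{tr}A_{\Omega_q\setminus\mathcal C}$. Since $h^{-q/2}=o(M_n^2)$, Lemma 6 controls the complement of the core. It remains to study $e^TA_{\mathcal C}e$ for $e=\hat\varepsilon$ and $e=\hat\varepsilon^*$.

*Reduction to single simplices.* Let $\mathcal Y_I$ consist of the points $x\in\mathcal C_k$, for any $k$, at which $I$ is local, $\delta_{kI}\le N^{-0.95}$ and $\pi_I(x)>N^{-0.05}$. These sets are disjoint by Lemma 4. For $W'=W-\sum_I1_{\mathcal Y_I}\pi_I\lambda_I$, Jensen's inequality, (4) and Lemma 4 give
$$c_h\int_{\mathcal C}S\|W'\|_1^2\lesssim1+\sum_{k,I}\delta_{kI}^{-2}\big(1\{\delta_{kI}>N^{-0.95}\}+N^{-0.05}\big)\lesssim N^{1.95}.$$
Consequently,
$$(e^TA_{\mathcal C}e)^{1/2}=\Big(\sum_IJ_I(e)\Big)^{1/2}+o_{\mathbb P}(M_n),\qquad J_I(e)=c_h\int_{\mathcal Y_I}S\pi_I^2(\lambda_I^Te)^2.$$

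On $\mathcal Y_I\cap\mathcal C_k$, Lemma 4 gives $\delta_{kI'}>N^{-0.9}$. By (4) and (5),
$$N^{-0.05}<\pi_I\le\frac{K_I\Delta_I^2}{K_{I'}\Delta_{I'}^2}\le9N^{-0.1}e^{G_I/2h^2}.$$
Hence $G_I\ge c\ell^2$, and $I$ is isolated at a level $j\ge-C$. Each of the $\lesssim1$ other points in $U_k$ has kernel weight at most $9N^{-0.05}\min_{i\in I}K_i$. Each point outside $U_k$ has weight at most $e^{-c\log^3n}\max_{i\in I}K_i$. Therefore $S=(1+o(1))\sum_{i\in I}K_i$ on $\mathcal Y_I$, uniformly.

*Tightness.* Let $j$ be the largest isolation level of $I$ over $\mathcal Y_I$, attained at $x_I$. Put $\vartheta_I=2^{j(q-1)}\ell^q/(N|D_I|)$. By Lemma 1, (4) and $\sum_i\lambda_{I,i}=1$,
$$\|\lambda_I(x)\|\le1+CM_n\vartheta_I\|x-X_i\|/h,\qquad x\in\mathcal Y_I,\ i\in I.$$
Integration against $c_hK_i$ yields
$$J_I(e)\le C(1+\|\varepsilon_I\|^2)(1+M_n^2\vartheta_I^2).\tag{6}$$
The term $1$ in the last factor is negligible, because only $\lesssim N$ of the sets $\mathcal Y_I$ are nonempty.

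Apply Lemma 3.ii with $\delta=2^{-j}/(vN)$ and sum over $j\ge-C$. The expected number of simplices with $\vartheta_I>v$ is at most $C/v$. If only those with $2^j>L$ or $d(x_I)>LR$ are counted, it is at most $\epsilon_L/v$, where $\epsilon_L\to0$ as $L\to\infty$. Any other simplex outside the window $\mathcal W_L$ of Lemma 5 has $\vartheta_I\le1/L$. Integrating these bounds against $2v\,dv$ gives
$$\mathbb E\sum_{I\notin\mathcal W_L}\min(1,\vartheta_I^2)\le2\epsilon_L+C/L.$$
The errors are independent of the design. Thus (6) shows that $\sum_IJ_I(e)=O_{\mathbb P}(M_n^2)$ for every bounded $c_n$. It also shows that simplices outside $\mathcal W_L$ are negligible on this scale, as first $n\to\infty$ and then $L\to\infty$.

*One simplex.* Consider a simplex whose mark converges as in Lemma 5, and its vertex $u_i$. If $x$ is drawn from the normalized kernel at that vertex, its local coordinate is $z=u_i+(h/\ell)w$, with $w$ asymptotically $\mathcal N(0,\mathbf I_q)$. Since $N\ell^2\to0$, (11) and (12) give
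$$\lambda_I(x)/M_n\to\eta\,\mathbf n^Tw/t.$$
On $\mathcal Y_I$, Lemma 1 bounds the norm of this ratio by a constant times $(1+r/h)^q$, where $r$ is the distance from $x$ to the vertex. Dominated convergence therefore applies. Also $e^{-G_I(x)/2h^2}=n^{-G(u_i)/2+o(1)}$, and $G(u_i)\ne4\zeta$ almost surely.

- If $G(u_i)<4\zeta$, then $\pi_I\le n^{G(u_i)/2-2\zeta+o(1)}\to0$ by (5). Here $|\Delta_{I'}|/\ell^q$ stays away from zero, because all $\eta_j\ne0$ and $\xi$ misses $\mathbf n^\perp$.
- If $G(u_i)>4\zeta$, then $s(x)\ge c\ell/\log^2n$ by Lemma 2. So $x$ lies in a cell $\mathcal C_k$, $I$ is local, and $\delta_{kI}=O(1/N)$. Since $y\ne0$, also $\varrho_k\lesssim\ell$. By (5) and Lemma 4, $1-\pi_I\le n^{2\zeta-G(u_i)/2+o(1)}\to0$. In particular, $x\in\mathcal Y_I$.

With $\sigma=\#\{i:G(u_i)>4\zeta\}$, it follows that
$$J_I(e)/M_n^2=\sigma(\eta^Te_I)^2/t^2+o_{\mathbb P}(1).$$

*Conclusion.* Suppose $c_n=o(M_n/\sqrt n)$ and $c_ng(\mu)\to0$. By (3) and Lemmas 5 and 6, the pair $nM_n^{-2}(T_n-b_n',T_n^*-b_n')$ converges to
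$$(\Gamma,\Gamma^*)=\sum\frac{\sigma}{t^2}\Big(\big(\textstyle\sum_i\eta_i\varepsilon_i\big)^2,\big(\sum_i\eta_i\varepsilon_iV_i\big)^2\Big),$$
where the outer sum runs over the limiting Poisson process. Its intensity is Lebesgue measure in $t$, and $\int_{\mathbb R}(1-e^{-b/t^2})\,dt=2\sqrt{\pi b}$. Hence $\mathbb Ee^{-v\Gamma}=e^{-C'\sqrt v}$. The constant $C'$ is finite by tightness, and positive because $\xi$ can miss any given ball. This is the Laplace transform of $C_1/Z^2$ with $C_1=C'^2/2$.

As a function of one error attached to a point with $\sigma>0$, the difference $\Gamma^*-\Gamma$ is a quadratic with leading coefficient $\sigma\eta_i^2(V_i^2-1)/t^2\ne0$. It therefore has no atom at zero. The convergence holds jointly with that for $c_n=0$, with identical limits. So the two indicators of $\{T_n^*\ge T_n\}$ agree whp, and $\mathbb E|P_n-P_n^0|\to0$.

If instead $nc_n^2/M_n^2\to\infty$, then Lemma 6 and tightness give
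$$T_n-b_n'\ge c_n^2\Big(\int g^2f+o_{\mathbb P}(1)\Big),\qquad T_n^*-b_n'=o_{\mathbb P}(c_n^2).$$
Thus $P_n\to0$ in probability. ∎

### Proof of part iii of Theorems 1 and 2

Here $N\ell^2=1$ and $\tau=\ell^2/h^2=n^{2(\beta-\beta_2)}$. Define the *height* $H_I$ of a simplex by
$$F_I(x)=\tfrac14G_I(x)-\tfrac12\min_{i\in I}\|x-X_i\|^2,\qquad H_I=\max\{F_I(x):\Delta_I(x)=0\}.$$

*Limit of the heights.* Fix $v>0$ and suppose $H_I>v\ell^2$. At a maximizer, $I$ is isolated at a level $j$ with $2^j\ge\sqrt v$, and $|D_I|\le C(2^j\ell)^{q+2}$ by Lemma 1. Apply Lemma 3.ii with $\delta=C4^j/N$. The expected number of such simplices with level $j$ and maximizer in $\{d\ge LR\}$ is at most
$$C2^{-j\gamma}\exp(-cL^a2^{jq}).$$
Since $\gamma>0$, their total number is tight, and the probability that one lies outside $\mathcal W_L$ is uniformly small for large $L$.

Along a convergent sequence of marks, some point outside $I$ lies within $C'\ell$ of every vertex. If $r=\min_{i\in I}\|x-X_i\|$, then $G_I(x)\le(r+C'\ell)^2-r^2$. So $F_I(x)>0$ forces $r\le2C'\ell$, and only bounded local coordinates matter. By (12), $\ell^{-q-2}\Delta_I$ converges locally uniformly to a nonconstant affine function. The zero sets converge as well, by the intermediate value theorem. Hence $H_I^+/\ell^2\to H^+$, where
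$$H=\max\Big\{\tfrac14G(z)-\tfrac12\min_i\|z-u_i\|^2:\ t+\tfrac12Q\,\mathbf n^Tz=0\Big\}.$$

The intensity $\Lambda\{H>v\}$ is finite by tightness. It is positive because $\xi$ can miss any given ball. For $b>0$, the map
$$(y,u,t,\xi)\mapsto(b^{-q/a}y,\;bu,\;b^{q+2}t,\;b\xi)$$
multiplies $H$ by $b^2$. By (10), it multiplies the $\Lambda$-measure of a set by $b$ to the power
$$-q(q+1)-q^2/a+(q^2-q)+(q+2)=-\gamma.$$
Therefore $\Lambda\{H>v\}=C_2v^{-\gamma/2}$.

Let $I^*$ be the simplex of greatest height. Then $H_{I^*}/\ell^2$ has the stated Fréchet limit, jointly with the convergence of the mark of $I^*$. The gap to the second greatest height, divided by $\ell^2$, has an almost surely positive limit.

*Reduction to the poles.* By Lemmas 1 and 2, $\|A_{\Omega_q\setminus\mathcal C}\|\le C\exp(\tau/\log^2n)$. In the core, (4) shows that a noncritical local simplex has $|\Delta_I|\ge\varrho_k^{q+2}\ge n^{-2}$. Each cell has at most one critical simplex. Define the disjoint sets
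$$\mathcal Z_I=\{x\in\mathcal C:\ I\text{ is local},\ G_I(x)>0,\ |\Delta_I(x)|\le n^{-3}\}.$$
A local term of (1) with $|\Delta_I|>n^{-3}$ has norm $O(n^3)$. If $|\Delta_I|\le n^{-3}$ and $G_I\le0$, then $I'$ is noncritical and $K_{I'}\ge K_I$, so the term has norm $O(n^4)$. Hence
$$\Big\|W-\sum_I1_{\mathcal Z_I}\pi_I\lambda_I\Big\|\le n^C\quad\text{on }\mathcal C.\tag{7}$$

*Size of a pole.* On $\mathcal Z_I$, formula (5) and the noncriticality of $I'$ give
$$\det\Sigma/K_I=\Delta_I^2+n^{O(1)}e^{-G_I/2h^2}.$$
By Lemma 4, $|D_I|\ge n^{-2}$, so $\|\alpha_I\|=n^{O(1)}$ by Lemma 1. Therefore
$$J_I:=c_h\int_{\mathcal Z_I}S\pi_I^2\|\lambda_I\|^2=n^{O(1)}\int_{\mathcal Z_I}\max_{i\in I}K_i\,\frac{\Delta_I^2}{(\Delta_I^2+e^{-G_I/2h^2})^2}.$$

The function $\Delta_I$ is linear in $x$ and equals $D_I$ at each vertex. Its coefficient vector thus has norm between $n^{-2}$ and $C$. So $\mathcal Z_I$ lies within $2/n\le h^2$ of the great subsphere $\{\Delta_I=0\}$. Moving $x$ by $O(h^2)$ changes the exponentials in the integrand by bounded factors only. Integrate first across the subsphere, using
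$$\int_{\mathbb R}\frac{\Delta^2}{(\Delta^2+b)^2}\,d\Delta=\frac{\pi}{2\sqrt b}.$$
This gives $J_I\le n^Ce^{H_I/h^2}$. It also shows that the part of $\mathcal Z_I$ where $F_I\le0$ contributes at most $n^C$.

For the reverse bound, let $H_I>v\ell^2$, with maximizer $x_0$. Lemma 2 gives $s(x_0)\ge c\ell/\log^2n$. Hence $B(x_0,2h^2)$ lies in the core, and on it $I$ is local and $G_I>0$. Restrict the integral to the part of this ball where $|\Delta_I|\le e^{-G_I(x_0)/4h^2}$. This set is contained in $\mathcal Z_I$, and the same integration gives $J_I\ge n^{-C}e^{H_I/h^2}$. Consequently, whp,
$$\log J_{I^*}=H_{I^*}/h^2+O(\log n).\tag{8}$$

*Conclusion.* Since $\tau$ is a power of $n$, (7), (8) and the gap between heights show that the set $\mathcal Z^*=\mathcal Z_{I^*}\cap\{F_{I^*}>0\}$ dominates all other contributions. On it, (12) gives $\mathbf n^Tz\to-2t/Q\ne0$ uniformly. By (11), the direction of $\lambda_{I^*}$ then tends uniformly to that of $\pm\eta$. For $e\in\{\hat\varepsilon,\hat\varepsilon^*,Y\}$ and $E\in\{\Omega_q,\mathcal Z^*\}$ it follows that
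$$e^TA_Ee/J_{I^*}=(\eta^Te_{I^*})^2/\|\eta\|^2+o_{\mathbb P}(1).\tag{9}$$

Because $\sum_i\eta_i=0$, the right side converges to a $\chi_1^2$ variable for $e=\hat\varepsilon$ and for $e=Y$. With (8), the first case proves the Fréchet limit. On $\mathcal Z^*$ one has $f\ge n^{-C}$ whp and $c_hS\le Cn^2$. As $m$ is bounded, the second case proves the bound on the estimation error.

With conditional probability $\pi_0^{q+1}$, all multipliers on $I^*$ equal $(1+\sqrt5)/2$. On that event, (3) and (9) give $T_n^*/T_n\to(1+\sqrt5)^2/4>1$. This proves the lower bound on $P_n$.

Finally, if $c_ng(\mu)\to0$, then $n(T_n^*-T_n)/J_{I^*}$ differs from its null version by $o_{\mathbb P}(1)$. Its limit has no atom at zero, since $V_i^2\ne1$. Blindness follows as in part ii. ∎

## B Technical lemmas

**Lemma 1 (Identities).** *Formulas (1) and (2) hold, and so do the following statements.*

*i. For every $e\in\mathbb R^n$, $\tilde S(W^Te)^2\le\sum_iK_ie_i^2$, and $\tilde S\|W\|^2\le1$. Hence $\tilde A_E\preceq\mathbf I$ and $\operatorname{tr}\tilde A_E\le c_h\int_E1$.*

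*ii. $\|\alpha_I(x)\|_1\ge|D_I|$. If $x$ and $I$ lie in a ball of radius $r$, then, for a constant $C_0\ge1$ and distinct $i,j\in I$,*
$$|\alpha_{I,j}(x)|\le C\|x-X_i\|r^{q-1},\qquad|\Delta_I(x)-D_I|\le C_0r^{q+2}.$$

*Proof.* Use an oriented orthonormal basis starting with $x$. The $\alpha_{I,i}$ are then the first-row cofactors of both $(X_i)_{i\in I}$ and $(v_i)_{i\in I}$. So $\Delta_I=\det(v_i)_{i\in I}$, and (1) follows from Cramer's rule and the Cauchy–Binet formula.

Cramer's rule also gives $\sum_i\alpha_{I,i}X_i=D_Ix$. Taking norms proves the first claim of ii, and taking the inner product with $x$ proves (2). To bound $\alpha_{I,j}$, subtract the column $X_i$ from the others and apply Hadamard's inequality. The bound on $\Delta_I-D_I$ then follows from (2).

Part i follows from $\sum_iW_i^2/K_i=1/\tilde S$, the Cauchy–Schwarz inequality and $K_i\le1$. ∎

**Lemma 2 (Spacing).** *Let $p=1$ and $r_x=s(x)\log^2n$. Whp, for all $x$, the ball $B(x,r_x)$ contains at least $q+2$ design points, the ball $B(x,2s(x)\log^4n)$ contains $\lesssim1$, and*
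$$S/\tilde S\le Ce^{r_x^2/2h^2},\qquad\det\Sigma\ge n^{-3}e^{-(q+1)r_x^2/2h^2}.$$

*Proof.* By A1, the expected count of $B(x,r)$ is of order $\kappa(x,r)$ for $r\le2$. Balls form a Vapnik–Chervonenkis class. By the relative deviation inequality for such classes, whp every ball with expected count at least $\log^{3/2}n$ has a count within a factor two of its expectation. This proves the two counts.

Let $r\ge r_x$ be small. Inside $B(x,r)$, place $q+1$ balls of radius $cr$ whose centers project to a regular simplex of size comparable to $r$. Each contains at least $c\kappa(x,r)$ points. Form disjoint groups with one point from each ball. For every group, the vectors $\bar v_i=(1,X_i^T\mathbf B_x/r)^T$ form a matrix whose least singular value is bounded below. Thus
$$\sum_iK_i\bar v_i\bar v_i^T\succeq c\,\kappa(x,r)e^{-r^2/2h^2}\mathbf I.$$
Taking $r=r_x$ and using $r_x^q\ge c/n$ gives the bound on $\det\Sigma$. Taking $r=\max(h,r_x)$ gives $\tilde S\ge c\kappa(x,r)e^{-r^2/2h^2}$. For the latter $r$, summation over shells of width $r$ gives $S\le C\kappa(x,r)$. ∎

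**Lemma 3 (Flat simplices).** *Let $r$ be smaller than a fixed constant and let $\delta>0$.*

*i. The expected number of simplices in $B(x,r)$ with $|D_I|\le\delta r^q$ is at most $C\delta\kappa(x,r)^{q+1}$. The expected number of pairs of distinct such simplices is at most $C\delta^{6/5}(1+\kappa(x,r))^{2q+2}$.*

*ii. Let $r=2^j\ell$ and $L\ge0$. The expected number of simplices with $|D_I|\le\delta r^q$ that are isolated at level $j$ at some point of $\{d\ge LR\}$ is at most*
$$C\delta N2^{-j(\gamma+2)}\exp(-cL^a2^{jq}).$$

*Proof of i.* Use gnomonic coordinates at $x$, scaled by $r$, and bound $f$ by its supremum on the ball. It then suffices to consider independent uniform points $u_0,\dots,u_q$ in a fixed Euclidean ball.

The absolute determinant of $(u_i-u_0)_{i\ge1}$ is $\prod_{i=1}^q\rho_i$, where $\rho_i$ is the distance from $u_i$ to the affine hull of its predecessors. Conditionally on them, $\mathbb P\{\rho_i\le v\}\le Cv^{q-i+1}$. So $\mathcal V=\prod_{i<q}\rho_i$ satisfies $\mathbb E\mathcal V^{-3/2}<\infty$. Given the first $q$ points, the simplex is $\delta$-flat with probability at most $C\delta/\mathcal V$. This proves the first bound.

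For a pair $I\ne J$, expose last a vertex in $J\setminus I$. Split according to whether the factor $\mathcal V$ of the other vertices of $J$ is below $v$. Both simplices are flat with probability at most $Cv^{3/2}+C\delta^2/v$. Take $v=\delta^{4/5}$.

*Proof of ii.* Take a maximal $r/2$-separated subset of $\{d\ge LR\}$. For one of its points $x'$, the simplex lies in $B(x',3r)$ and no other observation lies in $B(x',r/2)$. With $\kappa=\kappa(x',r)$, part i bounds the corresponding expectation by $C\delta\kappa^{q+1}e^{-c\kappa}\le C\delta e^{-c\kappa/2}$.

Half of this exponent gives the last factor of the claim, because $\kappa\ge L^a2^{jq}$. The other half, summed over $x'$, is at most
$$Cr^{-q}\int e^{-cnr^qd^a}\le Cr^{-q}(nr^q)^{-q/a}=CN2^{-j(\gamma+2)}.\qquad∎$$

**Lemma 4 (The core).** *Let $p=1$ and $\beta\ne\beta_2$. There are $\lesssim N$ cells, and the following statements hold whp.*

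*i. $c_h\int_{\mathcal C_k}S\lesssim1$, and $\sum_{I\not\subset U_k}(\pi_I+\|\pi_I\lambda_I\|_1)\le e^{-\log^2n}$ on $\mathcal C_k$.*

*ii. All $\delta_{kI}\ge1/n$, and $\sum_{k,I}\delta_{kI}^{-2}\lesssim N^2$. If $N\ge n^c$, the sum restricted to $\delta_{kI}>N^{-0.95}$ is $\lesssim N^{1.95}$, and no $U_k$ contains two simplices with $\delta_{kI}\le N^{-0.9}$.*

*iii. If $\beta<\beta_2$, there is no critical simplex. If $\beta>\beta_2$, each cell has at most one.*

*Proof.* The disjoint balls $B(x_k,s(x_k)/10)$ with $s(x_k)\ge r$ lie in $\{d\le C(nr^q)^{-1/a}\}$. By comparison of volumes, there are at most $CN(r/\ell)^{-\gamma-2}$ of them. This bounds the number of cells.

For $x\in\mathcal C_k$, a point outside $U_k$ has $K_i\le\exp(-s(x)^2\log^8n/2h^2)$, and $s(x)^2\log^8n\ge h^2\log^3n$. Since $\alpha_I$ and $\Delta_I$ are bounded, part i follows from (1) and Lemma 2.

By Lemma 3.i, the expected number of pairs $(k,I)$ with $\delta_{kI}\le\delta$ is $\lesssim N\delta$. Hence $\min\delta_{kI}\ge1/(N\log^Cn)$ whp, and
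$$\mathbb E\sum_{k,I}\delta_{kI}^{-2}1\{\delta_{kI}>\delta\}\lesssim N/\delta.$$
Markov's inequality gives the bounds on the sums in ii. The expected number of cells with two simplices of flatness at most $N^{-0.9}$ is $\lesssim N^{1-1.08}$, which proves the rest of ii.

The expected number of critical simplices is $\lesssim\sum_k\varrho_k^2$. For $q\ge2$, dyadic summation of the cell count gives $\sum_k\varrho_k^2\lesssim N\ell^2$. For $q=1$, disjointness gives $\sum_k\varrho_k^2\lesssim\max_k\varrho_k\le n^{-c}$. This proves iii when $\beta<\beta_2$. When $\beta>\beta_2$, the expected number of critical pairs within a cell, summed over cells, is
$$\lesssim\sum_k\varrho_k^{12/5}\lesssim\max_k\varrho_k^{2/5}\le n^{-c}.\qquad∎$$

The next lemma is a marked analogue of the Poisson limit for flat triangles of Silverman and Brown (1978). Let $\chi(x)=\mathbf B_\mu^Tx/\mu^Tx$ on the hemisphere centered at $\mu$, with $\det(\mu,\mathbf B_\mu)=1$. For a simplex $I=\{i_0<\dots<i_q\}$ in this hemisphere, the *local coordinate* of $x$ is $z=(\chi(x)-\chi(X_{i_0}))/\ell$. Let $u_0=0,u_1,\dots,u_q$ be the local coordinates of the vertices, and $\xi$ the set of those of the other design points. Put
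$$y=\chi(X_{i_0})/R,\qquad t=N\det(u_1,\dots,u_q).$$
The *mark* of $I$ is $(y,u,t,\xi)$, with the vague topology on $\xi$. The windows are
$$\mathcal W_L=\{\|y\|\le2L,\ \max_i\|u_i\|\le5L,\ |t|\le L^{q+3}\}.$$

**Lemma 5 (Poisson limit).** *In (L) and (F), the marks in each window converge to a Poisson process with intensity*
$$\Lambda=\frac{\rho(y)^{q+1}}{(q+1)!}\,dy\;\varsigma(du)\;dt\;\Pi_{\rho(y)}(d\xi).\tag{10}$$
*Here $\rho(y)=\psi(\mu)\|y\|^a$, and $\Pi_\rho$ is the law of a homogeneous Poisson process of intensity $\rho$. The measure $\varsigma$ is $\mathcal V^{-1}du_1\cdots du_{q-1}\,d\bar u_q$, where $\mathcal V$ is the volume spanned by $u_1,\dots,u_{q-1}$ and $d\bar u_q$ is Lebesgue measure on their span. For $q=1$, $\varsigma$ is the unit mass at zero. The errors and multipliers at the vertices are additional independent marks.*

*For almost every limit mark, the $u_i$ span a hyperplane with unit normal $\mathbf n$. There is a vector $\eta$, with nonzero entries, such that $\sum_i\eta_i=0$ and $\sum_i\eta_iu_i=0$. If $q\ge2$, then $Q=\sum_i\eta_i\|u_i\|^2\ne0$. Along marks converging to such a limit, uniformly for bounded $z$,*
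$$\alpha_{I,i_j}(x)=\ell^q\,b_j(z)(1+o(1)),\tag{11}$$
$$\Delta_I(x)=\ell^qN^{-1}(t+o(1))+\ell^{q+2}\big(\tfrac12Q\,\mathbf n^Tz+o(1)\big).\tag{12}$$
*The function $b_j$ is affine, satisfies $b_j(u_i)=1\{i=j\}\,t/N$ for the current mark, and has gradient tending to $\eta_j\mathbf n$. Also,*
$$G_I(x)/\ell^2\to G(z)=\operatorname{dist}(z,\xi)^2-\max_i\|z-u_i\|^2.$$

By Skorokhod's representation, the finitely many marks in a window may be taken to converge almost surely. The lemma is used in this form in Appendix A.

*Proof.* The ball $B(\mu,3LR)$ has probability $o(1)$. The sample in it is therefore within total variation distance $o(1)$ of a randomly ordered Poisson process of intensity $nf$.

Partition the chart into cubes of side $\ell\log n$. The relevant cubes number $O(N)$. Discard the simplices whose first vertex is within $\ell\sqrt{\log n}$ of a cube boundary. By Lemma 3.i, applied on balls of radius $O(\ell)$, their expected number in the window is $O((\log n)^{-1/2})$. For the other simplices, restrict $\xi$ to $\|z\|<\sqrt{\log n}$, which does not change vague limits.

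Different cubes now contribute independently. By Lemma 3.i, each contributes $\lesssim1/N$ marks in expectation, and the expected total number of pairs sharing a cube is $\lesssim N^{-1/5}$. By the Poisson limit theorem for null arrays, it suffices to identify the limiting mean measure.

In Mecke's formula, the first vertex contributes $N\rho(y)\,dy$ asymptotically, and each further vertex contributes $\rho(y)\,du_i$. The remaining points converge to $\Pi_{\rho(y)}$, because $\ell/R\to0$. Substituting $du_q=d\bar u_q\,dt/(N\mathcal V)$ gives (10). Dominated convergence applies because $\mathcal V^{-1}$ is locally integrable.

Let $b_j(z)$ be the determinant with columns $(1,u_i)$ in which $u_j$ is replaced by $z$. In the basis $(\mu,\mathbf B_\mu)$, a point equals $(1,\chi)/\sqrt{1+\|\chi\|^2}$. This gives (11) and $D_I=\ell^qN^{-1}(t+o(1))$.

In the limit, $b_j$ vanishes on $\mathbf n^\perp$, so $b_j(z)=\eta_j\mathbf n^Tz$. The number $|\eta_j|$ is the volume spanned by the other $q$ vertices, which is nonzero almost everywhere. Cramer's rule gives $\sum_j\eta_j(1,u_j)=0$. Thus $\sum_j\eta_j\|z-u_j\|^2=Q$ for every $z$. The chart distorts distances by a factor $1+o(1)$, so (2) gives (12), and the limit of $G_I$ follows as well.

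Finally, $Q=0$ means that $\|u\|^2$ agrees with an affine function on the vertices. Then $u_q$ lies on the sphere in $\mathbf n^\perp$ through $u_0,\dots,u_{q-1}$, which is a null event for $q\ge2$. ∎

**Lemma 6 (Regular part).** *Let $A^\circ=\tilde A_{\Omega_q}$ with $p\in\{0,1\}$, or let $A^\circ=A_{\Omega_q\setminus\mathcal C}$ with $p=1$ and $\beta<\beta_2$. Then $\operatorname{tr}A^\circ\le Ch^{-q}$ whp, and*
$$\hat\varepsilon^TA^\circ\hat\varepsilon=\operatorname{tr}A^\circ+h^{-q/2}Z_n+nc_n^2\Big(\int g^2f+o_{\mathbb P}(1)\Big)+O_{\mathbb P}(1+\sqrt n\,c_n),$$
$$\hat\varepsilon^{*T}A^\circ\hat\varepsilon^*=\operatorname{tr}A^\circ+h^{-q/2}Z_n^*+o_{\mathbb P}(nc_n^2)+O_{\mathbb P}(1+\sqrt n\,c_n).$$
*Here $Z_n\xrightarrow{d}\mathcal N(0,2\nu^2)$, and the conditional law of $Z_n^*$ has the same limit in probability.*

*Proof. The matrix.* When $\beta<\beta_2$, Lemma 2 gives $S\le C\tilde S$ outside the core. In both cases, Lemma 1 then gives $\|A^\circ\|\le C$ and the bound on the trace.

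Let $\mathbf g=(g(X_i))_i$, and fix $E=\{d\ge\epsilon\}$, which is eventually disjoint from the core. By Lemma 1, the part of $A^\circ$ coming from outside $E$ has trace at most $C\epsilon^qh^{-q}$. Its squared Frobenius norm obeys the same bound, and its quadratic form at $\mathbf g$ is at most $Cn\epsilon^q$ whp.

On $E$ the density is bounded below. Let $\bar v_i$ be $v_i$ with its linear entries divided by $h$. As $nh^q$ is a positive power of $n$, Bernstein's inequality on a grid of polynomial size gives, uniformly for $x,x'\in E$,
$$\frac{c_h}n\sum_iK_i\bar v_i\bar v_i^T=f\,\mathbf I+o_{\mathbb P}(1),$$
$$\frac{c_h}n\sum_iK_i(x)K_i(x')=2^{-q/2}f(x)e^{-\|x-x'\|^2/4h^2}+o_{\mathbb P}(1).$$
Hence $c_hS/n$ and $c_h\tilde S/n$ tend to $f$, and $W_i=c_hK_i(1+o_{\mathbb P}(1)\|\bar v_i\|)/(nf)$. It follows that $W^T\mathbf g\to g$ uniformly on $E$, and that
$$\frac{nf(x')}{c_h}\,W(x)^TW(x')=2^{-q/2}e^{-\|x-x'\|^2/4h^2}+o_{\mathbb P}(1).$$
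The left side is at most $Ce^{-\|x-x'\|^2/8h^2}$ in absolute value. This follows from $\sqrt{K_i(x)K_i(x')}\le e^{-\|x-x'\|^2/8h^2}$ and the Cauchy–Schwarz inequality.

Squaring and integrating shows that the part of $A^\circ$ coming from $E$ has squared Frobenius norm $(1+o_{\mathbb P}(1))2^{-q}c_h\int_E1$. Its diagonal entries are uniformly $O_{\mathbb P}(1/(nh^q))$. Letting $\epsilon\to0$ gives, in probability,
$$h^q\|A^\circ\|_F^2\to\nu^2,\qquad h^q\sum_i(A^\circ_{ii})^2\to0,\qquad n^{-1}\mathbf g^TA^\circ\mathbf g\to\int g^2f.\tag{13}$$

*The limits.* Put $Z_n=h^{q/2}(\varepsilon^TA^\circ\varepsilon-\operatorname{tr}A^\circ)$. Diagonalization and Lyapunov's theorem give its normal limit, since $\|A^\circ\|\le C$.

Define $Z_n^*$ in the same way with $\varepsilon_iV_i$ in place of $\varepsilon_i$. Its diagonal part is $o_{\mathbb P}(1)$ by (13). The remaining part is $h^{q/2}$ times a quadratic form in the $V_i$, with matrix $(A^\circ_{ij}\varepsilon_i\varepsilon_j1\{i\ne j\})$. This matrix has operator norm $\lesssim1$ whp. Given the design, its squared Frobenius norm has mean $(\nu^2+o_{\mathbb P}(1))h^{-q}$ and variance at most
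$$C\sum_i\Big(\sum_j(A^\circ_{ij})^2\Big)^2\le Ch^{-q}.$$
Now use the following case of de Jong's (1987) theorem. A quadratic form in bounded, standardized, independent and identically distributed variables, with a symmetric matrix of zero diagonal, is asymptotically normal if the ratio of operator norm to Frobenius norm tends to zero. This gives the conditional limit of $Z_n^*$.

*The residuals.* Write $\hat\varepsilon=\varepsilon+r$ and $\hat\varepsilon^*=(\varepsilon_iV_i)_i+r^*$. By (3), both $\|r-c_n\mathbf g\|$ and $\|r^*-c_n(g(X_i)V_i)_i\|$ are $O_{\mathbb P}(1)$. The vectors $r$ and $r^*$ lie in a subspace of bounded dimension determined by the design and the multipliers, and hence independent of $\varepsilon$. Projecting onto that subspace shows that the cross terms with the errors are $O_{\mathbb P}(1+\sqrt n\,c_n)$.

The quadratic form at $\mathbf g$ is given by (13). The form at $(g(X_i)V_i)_i$ is nonnegative, with conditional mean at most $C\operatorname{tr}A^\circ=o(n)$. Both expansions follow. ∎
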